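# On The Power Of One Product In Neural Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the time needed to eliminate products from recurrent nets with saturated-linear processors and rational weights. Siegelmann and Sontag showed that products can be eliminated at polynomial cost. We prove that the exponent of this cost is exactly two, assuming the Strong Exponential Time Hypothesis or a weaker counting hypothesis. The main step is an unconditional construction: a fixed net with a single squaring connection counts the satisfying assignments of any Boolean formula with $n$ variables and length $s$ in $2^{n/2}s^{O(1)}$ steps. For each $\varepsilon>0$, time $2^{(1/2+\varepsilon)n}s^{O(1)}$ is also attained by a net without products in which one processor uses the standard sigmoid.

## 1 INTRODUCTION

We consider finite nets of processors that are updated in parallel by means of the function

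$$\sigma(x):=\min\{1,\max\{0,x\}\}.$$

In a *first-order* net, each processor applies $\sigma$ to an affine function of the states and inputs. In a *high-order* net, it may apply $\sigma$ to a polynomial. All weights in this paper are rational.

Pollack [14] conjectured that products are needed for universal computation. Siegelmann and Sontag [16] refuted this by simulating Turing machines, in linear time, with first-order nets. They concluded that the two kinds of net are equivalent up to a polynomial change in running time. It is natural to ask whether this second simulation can be made linear as well.

We show that, under a standard hypothesis, it cannot. One product lets a deterministic net perform an exhaustive search in about the square root of the number of cases. First-order nets, on the other hand, gain at most a polylogarithmic factor over Turing machines. The hypothesis is the following.

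**(H)** *There is no $\varepsilon>0$ for which a multi-tape Turing machine counts the satisfying assignments of Boolean formulas with $n$ variables and length $s$ in time $2^{(1-\varepsilon)n}s^{O(1)}$.*

It is implied by the Strong Exponential Time Hypothesis [12], which rules out such savings even for deciding satisfiability of formulas in conjunctive normal form. Ignoring powers of $s$, our results for the counting problem are:

| Processors | Counting time |
|---|---|
| first-order | not $2^{(1-\varepsilon)n}$, assuming (H) |
| first-order, and one standard sigmoid | $2^{(1/2+\varepsilon)n}$, by a net depending on $\varepsilon$ |
| first-order, and one square | $2^{n/2}$ |
| arbitrary high-order | not $2^{(1/2-\varepsilon)n}$, assuming (H) |

### 1.1 RELATED WORK

The polynomial equivalence is developed in [17], where it is shown that $O(T)$ digits of precision suffice for $T$ steps. This gives a simulation in about $T^2$ steps. Yarotsky [21] approximates squares by piecewise-linear nets, and we use his formula to obtain exactly $O(T^2)$. Lower bounds for such approximations do not answer our question, because a simulating net need not reproduce any intermediate state. Other comparisons of the two orders concern finite automata [10] or the real functions that an architecture represents [13]. We know of no earlier superlinear lower bound, conditional or not, on the cost of eliminating products from language recognizers.

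Unit-cost multiplication is known to be very powerful when combined with bitwise operations [11] or integer division [5]. See [9] for nets with discontinuous operations. Those models can inspect exponentially long numbers. Our nets are Lipschitz, and only $O(T)$ digits affect their outputs.

Our algebraic construction follows the Merlin–Arthur protocol of Williams [20]; see also [6]. There a prover supplies a polynomial of degree about $2^{n/2}$, which the verifier checks at a random point. Our net has no prover. It obtains all the coefficients from one evaluation, by Kronecker substitution. To do so with a fixed number of processors, we use trace polynomials, Barrington's theorem [2], and the modulus amplification of Toda and Yao (see [3]).

The lower bound also needs a fast Turing simulation of first-order nets, which we prove as an auxiliary result. It draws on the half-GCD method [15], recently adapted to curves on surfaces in [4], and on the idea of Frank and Tardos [8] that a vector has only a few scales visible to small integer forms.

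### 1.2 CONSEQUENCES AND FUTURE WORK

Under (H), Pollack's conjecture becomes true when it is read as a statement about time. The choice of activation matters for the same reason. A single smooth, curved processor gives a polynomial advantage over nets that use only $\sigma$.

The method applies to other problems. For example, a fixed net with one square multiplies $n\times n$ zero-one matrices over the integers in $n^2(\log n)^{O(1)}$ steps (Remark 3.4).

We do not remove the hypothesis. First-order nets simulate Turing machines in linear time, so an unconditional proof would give a nearly quadratic time lower bound for Turing machines on a padded counting problem. We also leave open whether one net with a standard sigmoid can serve for all $\varepsilon$.

Section 2 states the results, and Sections 3 and 4 construct the fast nets. Sections 5 and 6 bound the cost of eliminating products from above and below. Section 7 treats non-determinism.

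## 2 STATEMENT OF RESULTS

**Definition 2.1** A *high-order net* is a system

$$x_i^+=\sigma(p_i(x,u)),\qquad i=1,\ldots,N,$$

where $u\in\{0,1\}^2$ and the $p_i$ are polynomials with rational coefficients. It is *first-order* if all $p_i$ are affine. It has *one square* if one $p_i$ equals $x_j^2$ and the others are affine. A *net with one $f$-processor* is obtained from a first-order net by replacing $\sigma$ with $f:\mathbb R\to\mathbb R$ in one equation. □

We use the input and output convention of [16]. The net starts at zero. A nonempty binary word $\omega$ arrives on one input line, one bit per step, while the other line marks its duration. Two output processors deliver a nonempty word $\phi(\omega)$ in the same manner after the input has ended, and are zero at other times. The *running time* $T(\omega)$ is the time of the last output bit. A net recognizes a language by computing its characteristic function.

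Formulas use AND, OR and NOT. The length $s\geq n$ of a formula $F$ is that of its binary encoding, and $\#F$ is the number of its satisfying assignments.

**Theorem 1** *There is a net with one square that computes $\#F$ in time $2^{n/2}s^{O(1)}$.*

**Theorem 2** *Suppose that, on some open interval, $f$ is of class $C^3$ and is not affine. For each $\varepsilon>0$ there is a net with one $f$-processor that computes $\#F$ in time $2^{(1/2+\varepsilon)n}s^{O(1)}$.*

Theorem 2 applies in particular to the standard sigmoid $f(x)=1/(1+e^{-x})$. The next bound is a short consequence of [17] and [21].

**Theorem 3** *A function computed by a high-order net in time $T(\omega)$ is computed by a first-order net in time $O(T(\omega)^2)$.*

**Theorem 4** *There is a language $\mathcal L$, recognized in linear time by a net with one square, with the following properties.*

*(a) If (H) holds, then no first-order net recognizes $\mathcal L$ in time $O(|\omega|^{2-\varepsilon})$ for any $\varepsilon>0$.*

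*(b) If for every $c$ some first-order net recognizes $\mathcal L$ in time $O(|\omega|^2/\log^c|\omega|)$, then NEXP does not have polynomial-size formulas.*

Here is the idea behind Theorem 1. The net runs through the assignments to half of the variables. The assignments to the other half are treated all at once, as the points at which a polynomial might be evaluated. Each polynomial is held in one processor, with its coefficients in successive blocks of digits. Reading such a number takes about $2^{n/2}$ steps, but adding or multiplying two of them is cheap. The net therefore accumulates $2^{n/2}$ polynomials without reading any of them, and reads only their sum.

**Remark 2.2** It matters that outputs are delivered bit by bit. In [16, Theorem 2] the output is instead left in one processor, in base 4. The word $0^{2^k}$ then has code $(1-4^{-2^k})/3$, which is obtained from $1/4$ with $k$ squarings. A first-order net with an input of length $k$ needs $\Omega(2^k)$ steps to produce this denominator.

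## 3 PRELIMINARIES

### 3.1 MACHINES WITH ANALOG REGISTERS

Let $g:[0,1]\to[0,1]$. A *$g$-machine* is a multi-tape Turing machine with finitely many additional registers $R_i\in[0,1]$, initially zero. Its finite program may use these unit-cost instructions:

1. $R_i\leftarrow\sigma(\ell(R))$, where $\ell$ is a rational affine form in the registers;
2. $R_1\leftarrow g(R_1)$;
3. branch on $R_i$, which may be executed only when $R_i$ is exactly 0 or 1.

A *linear machine* does not use instruction 2. A *squaring machine* has $g(y)=y^2$. It can multiply two registers in constant time, since

$$uv=2\Big(\frac{u+v}{2}\Big)^2-\frac{u^2}{2}-\frac{v^2}{2}.\tag{1}$$

To *double* a register means to execute $R_i\leftarrow\sigma(2R_i)$.

**Lemma 3.1** *A function computed by a $g$-machine in time $T$ is computed in time $O(T+|\omega|)$ by a net consisting of first-order processors and one gate for $g$. For a linear machine, that gate is not needed.*

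*Proof.* We extend the construction in [16, Section 4]. Replace the tapes by binary stacks coded in base 4, and code the control state in unary. That construction computes the stack tests, the stack operations and any fixed Boolean function with $\sigma$-gates. It multiplies $v\in[0,1]$ by a bit $b$ using $bv=\sigma(v+b-1)$.

One machine step is therefore computed by a fixed feedforward circuit. The circuit forms all candidate new values for each stack and register, multiplies each by the bit that selects it, and adds the results. Only one candidate involves $g$. A register enters the control logic only as $\sigma(R_i+b-1)$, where $b$ marks a state that branches on $R_i$. This quantity is always a bit.

Make the circuit layered, using $\sigma(v)=v$ on $[0,1]$, and feed its output back to its first layer. The input stage of [16, Section 4.4] presents the code of $\omega$ for one instant, together with a pulse. Use these to load the initial configuration. Let the pulse then circulate in a ring as long as the feedback loop, and multiply all fed-back values by the corresponding bit of the ring. The first layer now holds the successive configurations at equally spaced times, and zero at other times. Finally, connect its halting bit and output stack to the output stage of [16, Section 4.4]. ∎

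For $f$ as in Theorem 2, choose a rational $x_0$ in the given interval with $f''(x_0)\ne0$. Choose rationals $h>0$, $\alpha\ne0$ and $\beta$ so that

$$g(y):=\alpha f(x_0+hy)+\beta\tag{2}$$

is $C^3$ on $[0,1]$ and takes values in $[0,1]$. Then $g''(0)\neq0$, and a gate for $g$ consists of one $f$-processor followed by a first-order processor.

### 3.2 A RESTATEMENT

We derive Theorems 1 and 2 from a statement about expanding polynomials. Here $\mathbb N$ includes zero.

**Definition 3.2** A *program* is a sequence of assignments of the forms

$$v\leftarrow0,\qquad v\leftarrow1,\qquad v\leftarrow Z^{2^j},\qquad v\leftarrow v'+v'',\qquad v\leftarrow v'v''$$

to variables with values in $\mathbb N[Z]$. Its *result* is the last value assigned. The *formal degree* of a value is 1 for the first three forms. It is the larger of the two formal degrees for a sum, and their sum for a product.

The program has *type* $(L,J,\Delta,w)$, where these are positive integers, if:

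- it has at most $L$ assignments;
- it uses $Z^{2^j}$ only for $0\le j<J$;
- all formal degrees are at most $\Delta$;
- every value $P$ satisfies $P(1)<2^w$. □

For such a program we put

$$D:=\Delta2^J,\qquad z:=2^{-w-3}.$$

The result has degree less than $D$.

**Proposition 3.3** *Fix the number of variables, and consider the task of listing the coefficients of the result, given a program and its type.*

*(a) A squaring machine does this in time $(L+2^J)(2J\Delta w)^{O(1)}$.*

*(b) Let $g$ be $C^3$ with $g''(0)\ne0$. For each integer $r\geq1$, a $g$-machine does this in time $(L+2^J)\,2^{J/r}(2J\Delta w)^{O(1)}$.*

**Remark 3.4** For zero-one matrices indexed by $0,\ldots,n-1$, the coefficients of

$$\sum_k\Big(\sum_i a_{ik}Z^i\Big)\Big(\sum_j b_{kj}Z^{nj}\Big)$$

are the entries of the matrix product. Building each monomial from the binary expansion of its exponent gives $L=O(n^2\log n)$ and $J,\Delta,w=O(\log n)$. Part (a) and Lemma 3.1 then give time $n^2(\log n)^{O(1)}$.

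## 4 PROOF OF THEOREMS 1 AND 2

Section 4.1 reduces both theorems to Proposition 3.3. Sections 4.2–4.4 prove the proposition.

### 4.1 ALGEBRAIC CONSTRUCTION

Assume that $n=2m\geq 2$. Otherwise add dummy variables and divide the count accordingly. Put $q=2^m$ and $k=n+1$, so that $\#F<2^k$.

• **Stage 1: the formula.** We use the theorems of Spira [18] and Barrington [2] in the following form. From $F$ one can compute, in polynomial time, indices $i_1,\ldots,i_\ell$ and $5\times5$ permutation matrices $M_{t,0},M_{t,1}$ such that $F(x)$ is a fixed entry of $\prod_tM_{t,x_{i_t}}$ for all $x\in\{0,1\}^n$.

Let $\Phi\in\mathbb N[x_1,\ldots,x_n]$ be the same entry of

$$\prod_{t=1}^{\ell}\big((1+x_{i_t})M_{t,0}+x_{i_t}M_{t,1}\big).\tag{3}$$

Then $\Phi(x)\equiv F(x)\pmod 2$ on Boolean inputs.

Next put $\psi(y)=3y^2+(2^k-2)y^3$. In a commutative ring in which $2^k=0$,

$$\psi(y)=y^2(3-2y),\qquad 1-\psi(y)=(1-y)^2(1+2y).$$

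So if $y$ is congruent to a bit modulo $2^j$, then $\psi(y)$ is congruent to the same bit modulo $2^{2j}$. Let $\Psi$ be the $\lceil\log_2k\rceil$-fold iterate of $\psi$. In such a ring, for $b\in\{0,1\}$,

$$y\equiv b\pmod2\quad\Longrightarrow\quad\Psi(y)=b.\tag{4}$$

• **Stage 2: half of the variables.** Find a monic zero-one polynomial $h$ of degree $m$ that is irreducible modulo 2. Exhaustive search takes time $q\,m^{O(1)}$. Let

$$G:=\mathbb Z[\theta]/(2^k,h(\theta)),\qquad\text{so that}\qquad G/2G=\mathbb F_q.$$

The trace form of $\mathbb F_q$ over $\mathbb F_2$ is nondegenerate. Hence

$$b(\beta):=\big(\mathrm{Tr}(\theta^i\beta)\big)_{0\le i<m}$$

defines a bijection from $\mathbb F_q$ onto $\{0,1\}^m$. Let $c_{ie}(\theta)$ be the zero-one polynomial of degree less than $m$ that represents $\theta^{i2^e}$ in $\mathbb F_q$. In $\mathbb N[\theta,X]$, define

$$B_i:=\sum_{e=0}^{m-1}c_{ie}(\theta)X^{2^e},\qquad P:=\sum_{a\in\{0,1\}^m}\Psi\big(\Phi(a,B_0,\ldots,B_{m-1})\big).$$

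If $x\in G$ has residue $\beta\in\mathbb F_q$, then $B_i(\theta,x)$ has residue $\mathrm{Tr}(\theta^i\beta)$. By (4),

$$P(\theta,x)=\sum_aF(a,b(\beta))\qquad\text{in }G.\tag{5}$$

We now sum (5) over one representative of each residue. Let $\gamma\in G$ lift a generator of $\mathbb F_q^*$, and put $\xi=\gamma^{q^k}$. Then $\xi$ has the same residue as $\gamma$. Also $\xi^{q-1}=1$, because $\gamma^{q-1}\in1+2G$ and every element of $1+2G$ has $2^k$-th power 1. Our representatives are $0,1,\xi,\ldots,\xi^{q-2}$.

If $q-1$ does not divide $e$, then $\xi^e-1$ has nonzero residue. It is therefore a unit, and $\sum_{j=0}^{q-2}\xi^{je}=0$. Writing $P=\sum_{e\ge0}P_e(\theta)X^e$, we obtain

$$\#F=P_0(\theta)+(q-1)\sum_{e\geq0,\ (q-1)\mid e}P_e(\theta)\qquad\text{in }G.\tag{6}$$

Since $\mathbb Z/2^k$ embeds in $G$, the coefficients of $P$ determine $\#F$.

• **Stage 3: the program.** Compute $P$ in $\mathbb N[\theta,X]$, without any modular reduction, from the sources $0,1,\theta$ and $X^{2^e}$, $e<m$. For each $a$, multiply a row vector by the factors of (3) in turn, apply $\Psi$ to the relevant entry, and add the outcome to an accumulator. Recompute $B_i$ whenever it is needed, which takes $O(m^2)$ assignments. Multiply by integer constants through repeated doubling and addition.

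This uses a number of variables independent of $F$, and $L=q\,s^{O(1)}$ assignments.

Give the sources formal degree 1. Each $B_i$ has formal degree $O(m)$, and the vector entries have formal degree $O(\ell m)$. Applying $\Psi$ multiplies the formal degree by at most $3^{\lceil\log_2k\rceil}\le3k^2$. We may thus take $\Delta=s^{O(1)}$.

At $\theta=X=1$ we have $B_i\le m^2$, so the vector entries are at most $(2m^2+1)^\ell$. Each use of $\psi$ at most triples the number of bits and adds $O(k)$ more. The accumulation adds $m$ bits. We may thus take $w=s^{O(1)}$.

Finally, let $E$ be the least power of two above $\Delta$, and substitute $\theta=Z$ and $X=Z^E$. This gives a program as in Definition 3.2, with $J=m+\log_2E$. The degree of $P$ in $\theta$ is less than $E$, so its coefficient of $\theta^iX^e$ becomes the coefficient of $Z^{i+Ee}$.

A Turing machine writes this program in time $q\,s^{O(1)}$. Given the coefficients of the result, it evaluates (6) within a bound of the same form. Since $L+2^J=2^{n/2}s^{O(1)}$, Theorem 1 follows from Proposition 3.3(a) and Lemma 3.1. Theorem 2 follows in the same way from part (b), with $g$ as in (2) and $r\geq1/\varepsilon$.

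### 4.2 READING THE COEFFICIENTS

A machine may branch only on exact bits, so each comparison needs a gap. Three spare digits in each block provide it.

**Lemma 4.1** *Let $P=\sum_{j<D}c_jZ^j\in\mathbb N[Z]$ satisfy $P(1)<2^w$. Suppose that two registers hold numbers $U,V$ with*

$$2^{-p}\le U\le2^{-w-2},\qquad |V/U-P(z)|\le z^D.$$

*Given $D,w,p$, a linear machine lists the $c_j$ in $O(Dwp)$ steps.*

*Proof.* At the start of round $j=0,\ldots,D-1$ we maintain

$$\Big|V/U-\sum_{i\geq j}c_iz^{i-j}\Big|\le z^{D-j}.\tag{7}$$

The terms with $i>j$ total at most $2^wz=1/8$, and the error is at most $z<1/8$. So $V/U$ is within $1/4$ of the integer $c=c_j$.

For $b=w-1,\ldots,0$, form $2^bU$ by doubling a copy of $U$, and compute

$$\sigma(V-2^bU+U/2).$$

This is 0 if $c<2^b$, and at least $U/4$ otherwise. After $p+2$ doublings it is an exact bit, namely the next binary digit of $c_j$. If it is 1, replace $V$ by $\sigma(V-2^bU)$, which lowers $c$ by $2^b$. The number being approximated stays nonnegative, so clipping at zero cannot increase the error.

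After the last digit, double $V$ exactly $w+3$ times. This gives (7) for $j+1$. There is no clipping at 1, since $(2^w+1)U\le1$. Each digit costs $O(w+p)=O(p)$ steps. ∎

### 4.3 EXPANSION WITH A SQUARE

Store a value $P$ as the number $2^{-w-2}P(z)\in[0,1/4]$. The constant 1 takes $w+2$ halvings. To load $Z^{2^j}$, make $z$ by halving, square it $j$ times, and halve $w+2$ more times. A sum takes one instruction. For a product, use (1) and then double $w+2$ times.

The program is thus executed exactly in $O(L(w+J))$ steps. Lemma 4.1 with $U=2^{-w-2}$ reads the result in $O(Dw^2)$ steps. This proves Proposition 3.3(a). ∎

### 4.4 EXPANSION WITH A CURVED ACTIVATION

Choose a rational $\lambda$ with $\kappa:=\lambda g''(0)\in[1/2,1]$. For $u,v\ge0$ with $u+v\le1$, put

$$\mu(u,v):=\lambda\big(g(u+v)-g(u)-g(v)+g(0)\big)=\lambda\int_0^u\!\!\int_0^vg''(y+y')\,dy'\,dy.$$

Since $g''$ is Lipschitz, there is an integer $C\ge2$ such that, whenever $u+v\le1/C$,

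$$\mu(u,v)=\kappa uv\,e^{\rho}\quad\text{with}\quad|\rho|\le C(u+v).\tag{8}$$

A $g$-machine computes this value in constant time. It is an accurate product only for very small arguments, and we cannot afford to magnify the outcome after each use. We therefore keep all values small and magnify once, at the end. The machine does not need to know $\kappa$.

Let $b=\lceil J/r\rceil$. Modify the program so that it loads only the powers $Z^{2^{ib}}$ with $ib<J$, and obtains each other power by fewer than $b$ squarings. There are at most $r$ loaded powers. Formal degrees in the new program are at most $\Delta':=\Delta2^b\le D$.

Put $\eta=2^{-H}$ and $\tau=C2^{w+2}\eta$, where $H$ is the least integer for which

$$2^{w+2}\Delta'\tau\le z^D.\tag{9}$$

Then $H=O(wD)$ and $\Delta'\tau\le1/2$. Prepare $\eta$ and the numbers $\eta z^{2^{ib}}$ by halving, and keep them in separate registers.

A value $P$ of formal degree $\delta$ will be stored as

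$$\kappa^{\delta-1}\eta^{\delta}P(z)\,e^{\rho},\qquad|\rho|\le(\delta-1)\tau,\tag{10}$$

with $\delta$ recorded on a tape. The sources have this form with $\delta=1$. Every number of the form (10) is at most $2^{w+1}\eta$, so (8) applies to any two of them, with $|\rho|\le\tau$.

For a product, apply $\mu$. The error in the exponent is at most

$$(\delta-1)\tau+(\delta'-1)\tau+\tau=(\delta+\delta'-1)\tau,$$

as (10) requires. For a sum, first equalize the two formal degrees by repeatedly applying $\mu(\cdot,\eta)$ to a copy of the operand of lower degree. Then add. Both operands are nonnegative, so their common bound on $\rho$ also holds for their sum. In particular, the error does not grow with the length of the program.

Let $V$ store the result $P$, with formal degree $\delta$. Form a number $U$ that stores the polynomial 1 with the same formal degree. Then $V/U=P(z)e^\rho$ with $|\rho|\le2\Delta'\tau\le1$, and (9) gives

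$$|V/U-P(z)|\le2^w\cdot4\Delta'\tau\le z^D.$$

Double both registers $H\delta-w-3$ times. Neither is clipped, and afterwards

$$2^{-w-3-\delta}\le U\le2^{-w-2}.$$

Now apply Lemma 4.1 with $p=w+3+\delta$.

The preparation costs $O(wD)$ steps. Executing the program takes $O(L(J+\Delta'))$ register operations, each with bookkeeping polynomial in $J+\log\Delta$. Magnification costs $O(wD\Delta')$ steps, and reading costs $O(Dw(w+\Delta'))$. Since $\Delta'\le2\Delta\,2^{J/r}$, this proves Proposition 3.3(b). ∎

## 5 ELIMINATING PRODUCTS

We prove Theorem 3. Let $\Lambda(y)=2y-4\sigma(y-1/2)$ be the tent map on $[0,1]$, and let $\Lambda^j$ be its $j$-th iterate. Yarotsky's formula [21] is

$$y^2=y-\sum_{j\geq1}t_j,\qquad t_j:=4^{-j}\Lambda^j(y).$$

Here $t_0=y$ and $t_{j+1}=t_j/2-\sigma(t_j-4^{-j}/2)$. A linear machine that keeps $4^{-j}$ in a register therefore squares with error at most $4^{-p}$ in $O(p)$ steps. By (1), it performs one update of a fixed high-order net with error $O(4^{-p})$ in $O(p)$ steps.

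The update has a Lipschitz constant $K\ge2$ on the unit cube. After $t$ steps the error is therefore $O(K^t4^{-p})$, which is below $1/3$ for a suitable $p=O(t)$. The map $y\mapsto\sigma(3y-1)$ then recovers the output bits exactly.

Store the input and try $t=1,2,4,\ldots$ until the end of the output is seen. The total time is $O(T^2)$, and Lemma 3.1 supplies the first-order net. ∎

## 6 THE LOWER BOUND

### 6.1 SIMULATING FIRST-ORDER NETS

The direct Turing simulation of a first-order net takes quadratic time, which would cancel the gain in Theorem 1. We need a faster one.

**Lemma 6.1** *Fix a first-order net with any number of binary input lines. Given its first $T\geq2$ inputs, a multi-tape Turing machine determines in time $T(\log T)^{O(1)}$ which processors equal 0 and which equal 1 at each of these steps.*

*Proof.* Let $Q$ be a common denominator of the weights. Put $d=N+1$ and $y_t=Q^t(x(t),1)\in\mathbb Z^d$, counting time from zero. Given the input at time $t$, the signs of $2N$ integer linear forms at $y_t$ tell which processors will saturate. They determine an integer matrix $M_t$ with $y_{t+1}=M_ty_t$. It suffices to find these signs.

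The forms and matrices come from finite lists. Let the integer $\Gamma\ge2$ bound the $\ell_1$-norms of the forms and of the matrix rows. Put

$$B_k:=d\,\Gamma^{dk},\qquad\epsilon_k:=2^{-Ck},$$

where the integer $C$ is so large that $100B_k^2\epsilon_k\le1$ for all $k\geq1$.

*Tables.* Assume that $T$ is a power of two, and arrange the dyadic subintervals of $[0,T)$ in a binary tree. Each interval $[t_0,t_0+k)$ containing the current time has a table. The table answers the following queries: given an integer form $a$ of norm at most $\Gamma^k$, return $a\cdot y_{t_0}$ with relative error at most $\epsilon_k$. Answers are floating-point numbers with $O(k)$ significant bits and $O(\log T)$ exponent bits. They have the correct sign, including when the value is zero, so the leaves give all the signs that we need.

The root knows $y_0$ and answers directly. Any other table can forward a query to its parent. A left child passes $a$ unchanged. A right child first multiplies $a$ by the product of the $k$ matrices of its left sibling, which are already known. The forwarded form has norm at most $\Gamma^{2k}$, and the answer has relative error at most $\epsilon_{2k}=\epsilon_k^2$.

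*Answering a query.* Fix a table other than the root, and write $y,B,\epsilon$ for $y_{t_0},B_k,\epsilon_k$. The table holds a basis $b_1,\ldots,b_d$ of integer forms of norm at most $\Gamma^k$, together with the parent's approximations $v_i$ to $b_i\cdot y$. Initially these are the coordinate forms.

Given $a\neq0$, write $a=\sum\lambda_ib_i$. By Cramer's rule, $|\lambda_i|\le\Gamma^{dk}$. Among the indices with $\lambda_i\ne0$, let $i^*$ maximize $|v_i|$, and put $W=|v_{i^*}|$. Compute a number $S$ within $B\epsilon^2W$ of $\sum\lambda_iv_i$, for which $O(k)$ significant bits suffice. Then

$$|S-a\cdot y|\le3B\epsilon^2W\le\frac{\epsilon W}{32B}.$$

If $|S|\geq W/(4B)$, the error is at most $\epsilon|S|/8$, and the table returns $S$. Otherwise it forwards the query, returns the parent's answer, and replaces $b_{i^*}$ by $a$ and $v_{i^*}$ by that answer. Returned values are rounded to $Ck+3$ bits. After a replacement the forms are still a basis, and the new and old forms satisfy

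$$|a\cdot y|<\frac{W}{2B}<\frac{|b_{i^*}\cdot y|}{B}.\tag{11}$$

*Each position in the basis is replaced at most $d$ times.* Suppose that $a_0,\ldots,a_d$ occupy it in succession. By Cramer's rule, these $d+1$ forms satisfy a nontrivial integer relation with coefficients at most $\Gamma^{dk}$ in absolute value. Let $j$ be the first index with a nonzero coefficient. If $j<d$, then

$$|a_j\cdot y|\le\Gamma^{dk}\sum_{i>j}|a_i\cdot y|\le B\,|a_{j+1}\cdot y|,$$

contrary to (11). Hence $j=d$ and $a_d\cdot y=0$, and (11) rules out any further replacement.

*Time.* Each table sends at most $d^2+d$ queries to its parent, so each table receives $O(1)$ queries. With fast integer arithmetic, a table of length $k$ costs $k(\log T)^{O(1)}$ steps. The same bound covers forming its matrix product from those of its children. It also covers head movements, if the current tables are kept on a tape in order of length. Summing over the tree gives the result. ∎

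When the running time is not known in advance, we apply the lemma with successively doubled values of $T$. This proves the first row of the table in the Introduction. Together with Theorem 3, it also proves the last row.

### 6.2 PROOF OF THEOREM 4

Let $\mathcal M$ be the squaring machine for $\#F$ constructed in Section 4. Let $\mathcal L$ consist of the words

$$\omega=\langle F,K\rangle\,1\,0^j,$$

with $K$ written in binary, such that $\mathcal M$ halts on $F$ within $|\omega|$ steps and reports $\#F\le K$. A squaring machine with a step counter recognizes $\mathcal L$ in linear time. By Lemma 3.1, so does a net with one square.

For a suitable constant $c_0$, padding to length $2^{\lceil n/2\rceil}(2s)^{c_0}$ gives $\mathcal M$ enough time. Membership of the padded word then means exactly that $\#F\le K$.

(a) Suppose that a first-order net recognizes $\mathcal L$ in time $O(|\omega|^{2-\varepsilon})$, where we may assume $\varepsilon\le1$. By Lemma 6.1, a Turing machine decides whether $\#F\le K$ in time $2^{(1-\varepsilon/2)n}s^{O(1)}$. Binary search over $0\le K\le2^n$ then finds $\#F$, contradicting (H).

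(b) Take $K=0$. For formulas whose length is bounded by any fixed polynomial in $n$, the same argument decides satisfiability in time $O(2^n/n^c)$ for every $c$. By a theorem of Williams [19] (see [1] for the case of formulas), such algorithms imply that NEXP does not have polynomial-size formulas. ∎

**Corollary 6.2** *Assume (H), and let $f$ be as in Theorem 2. For each $\varepsilon\in(0,1)$ there is a net with one $f$-processor, with running time $T(\omega)$, whose function no first-order net computes in time $O(T(\omega)^{2-\varepsilon})$.*

*Proof.* Apply Theorem 2 with $\varepsilon/8$. Since $(1/2+\varepsilon/8)(2-\varepsilon)\le1-\varepsilon/4$, such a first-order net would contradict (H) by Lemma 6.1. ∎

## 7 NON-DETERMINISTIC COMPUTATION

A non-deterministic net [16] has an additional binary input line that carries guesses. It accepts a word if some sequence of guesses leads to acceptance within the time bound.

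Suppose that a non-deterministic first-order net accepts $\mathcal L$ in time $O(|\omega|^{2-\varepsilon})$, with $0<\varepsilon\le1$. A non-deterministic Turing machine can guess the extra line and apply Lemma 6.1. With $K=0$, it certifies unsatisfiability in time $2^{(1-\varepsilon/2)n}s^{O(1)}$.

The Non-deterministic Strong Exponential Time Hypothesis [7] asserts that no such fixed saving in the exponent is possible for $k$-CNF formulas for all $k$. Under that hypothesis, the exponent for eliminating a single product remains two even when the first-order net is allowed to guess.

## References

[1] A. Abboud, T.D. Hansen, V. Vassilevska Williams, R. Williams, "Simulating branching programs with edit distance and friends, or: a polylog shaved is a lower bound made," *Proc. STOC* (2016): 375-388.

[2] D.A. Barrington, "Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹," *J. Comput. Syst. Sci.* **38** (1989): 150-164.

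[3] R. Beigel, J. Tarui, "On ACC," *Computational Complexity* **4** (1994): 350-366.

[4] M.C. Bell, S. Schleimer, "The word problem for the mapping class group in quasi-linear time," arXiv:2511.02459 (2025).

[5] A. Bertoni, G. Mauri, N. Sabadini, "A characterization of the class of functions computable in polynomial time on random access machines," *Proc. STOC* (1981): 168-176.

[6] A. Björklund, P. Kaski, "How proofs are prepared at Camelot," *Proc. PODC* (2016): 391-400.

[7] M.L. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, S. Schneider, "Nondeterministic extensions of the Strong Exponential Time Hypothesis and consequences for non-reducibility," *Proc. ITCS* (2016): 261-270.

[8] A. Frank, É. Tardos, "An application of simultaneous diophantine approximation in combinatorial optimization," *Combinatorica* **7** (1987): 49-65.

[9] R. Gavaldà, H.T. Siegelmann, "Discontinuities in recurrent neural networks," *Neural Computation* **11** (1999): 715-745.

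[10] M.W. Goudreau, C.L. Giles, S.T. Chakradhar, D. Chen, "First-order versus second-order single-layer recurrent neural networks," *IEEE Trans. Neural Networks* **5** (1994): 511-513.

[11] J. Hartmanis, J. Simon, "On the power of multiplication in random access machines," *Proc. 15th Symp. on Switching and Automata Theory* (1974): 13-23.

[12] R. Impagliazzo, R. Paturi, "On the complexity of k-SAT," *J. Comput. Syst. Sci.* **62** (2001): 367-375.

[13] M. Lizaire, M. Rizvi-Martel, É. Dupuis, G. Rabusseau, "On the role of depth in the expressivity of RNNs," arXiv:2604.02201 (2026).

[14] J.B. Pollack, *On Connectionist Models of Natural Language Processing*, Ph.D. thesis, Univ. of Illinois, 1987.

[15] A. Schönhage, "Schnelle Berechnung von Kettenbruchentwicklungen," *Acta Informatica* **1** (1971): 139-144.

[16] H.T. Siegelmann, E.D. Sontag, "On the computational power of neural nets," *Proc. COLT* (1992): 440-449.

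[17] H.T. Siegelmann, E.D. Sontag, "Analog computation via neural networks," *Theoret. Comput. Sci.* **131** (1994): 331-360.

[18] P.M. Spira, "On time-hardware complexity tradeoffs for Boolean functions," *Proc. 4th Hawaii Int. Conf. on System Sciences* (1971): 525-527.

[19] R. Williams, "Nonuniform ACC circuit lower bounds," *J. ACM* **61** (2014): article 2.

[20] R. Williams, "Strong ETH breaks with Merlin and Arthur: short non-interactive proofs of batch evaluation," *Proc. CCC* (2016): article 2.

[21] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks* **94** (2017): 103-114.
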